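\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\LB}{\textsc{LeapsAndBounds}\xspace}
\newcommand{\RE}{\textsc{RuntimeEst}\xspace}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\ordo}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ed}{$(\eps,\delta)$}

\title{\LB: A Short Proof of Approximate Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit \LB, the method of \citet{weisz2018} for choosing a fast configuration
of a solver from runs on random problem instances. Their main theorem says that,
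with high probability, the method returns an approximately optimal configuration
after a nearly optimal amount of work. We give a short, self-contained proof of
this theorem, for the same algorithm with the same constants. In each phase, one
deterministic threshold separates the smallest estimate from the empirical
capped runtimes of all unacceptable configurations. The proof needs no variance
estimates, no count of timeouts and no induction over phases. It also yields a
bound on the expected work, and shows that a fixed sample size suffices, which
removes the doubly logarithmic term from the runtime bound.
\end{abstract}

\section{Introduction}

The speed of a general-purpose solver can depend greatly on how its parameters
are set, and the best setting varies with the application. An algorithm
configuration method looks for a good setting by timing candidates on sampled
instances. Since it pays for every second of these runs, it has to decide both
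how many runs to make and when to cut them off.

\citet{kleinberg2017} gave the first method with nontrivial worst-case guarantees
for this problem, together with a nearly matching lower bound. \citet{weisz2018}
then introduced \LB, which has a better runtime bound and needs no global cap on
the runtimes. Later methods are anytime \citep{kleinberg2019}, compete with a
stronger benchmark \citep{weisz2019}, or are designed for infinite sets of
configurations \citep{balcan2019,weisz2020}. These papers analyze other
algorithms, and the only proof we know of the guarantee for \LB is the original
one \citep[Theorem~13]{weisz2018}.

That proof passes through ten lemmas and a corollary. It controls the number of
timeouts by a Chernoff bound, and the average runtimes by the empirical Bernstein
inequality of \citet{audibert2009}. The second step produces a random confidence
width, which is turned into a relative error by bounding the empirical variance.
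This requires every capped mean to be large compared with the algorithm's current
guess of the optimum, a property that is established by induction over the
phases.%
\footnote{The conversion to a relative error also contains a slip. The proof of
Lemma~9 in the arXiv version writes an empirical mean as $(1+x)\mu$, where $\mu$
is its expectation, and takes the sum of the two to be $(1+2x)\mu$ instead of
$(2+x)\mu$. After correction, that argument gives $|x|\le\frac34\eps$, whereas
$|x|\le\frac37\eps$ is used later. A larger constant in the sample size would
repair this. Our proof shows that the published constant is already enough.}

Our contribution is a proof in which only a Chernoff bound remains. It rests on
two observations. First, the timeout of \LB is just large enough for Markov's
inequality to apply to the \emph{true} capped mean, so both requirements of
approximate optimality follow from one inequality for that mean. This removes the
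analysis of timeouts. Second, the means need not be estimated accurately: it is
enough to know on which side of a fixed threshold each average falls. This removes
the confidence widths, the variances and the induction.

The tools are classical. Concentration bounds for capped runtimes were used in
this setting by \citet{kleinberg2017}. Markov's inequality appears in
\citet{weisz2018} too: they consider it for a preliminary algorithm that they
discard, and their Lemma~5 applies it to the sample. What we add is the choice of
a threshold that handles both requirements at once.

Sections~\ref{sec:problem} and~\ref{sec:alg} recall the problem and the
algorithm. Section~\ref{sec:analysis} contains the entire proof, including that of
the Chernoff bound. Section~\ref{sec:ext} gives three extensions, none of which is
needed for the main theorem, and Section~\ref{sec:conc} concludes.

\section{Problem Statement}
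\label{sec:problem}

We use the model of \citet{kleinberg2017}, in the form given by
\citet{weisz2018}. There is a set $\N$ of $n$ configurations and a distribution
$\Gamma$ over instances. Configuration $i$ needs time
$R(i,j)\in[\kappa_0,\infty]$ on instance $j$, where $\kappa_0>0$ is known. A run
with timeout $\tau$ reveals $R(i,j,\tau)=\min\{R(i,j),\tau\}$ and costs that much
time. The runtime of a search method is the total cost of its runs. For
$J\sim\Gamma$, put
\[
R(i)=\E\,R(i,J),\qquad R_\tau(i)=\E\,R(i,J,\tau),\qquad \opt=\min_{i\in\N}R(i),
\]
and let $i^*$ attain the minimum. We assume $\opt<\infty$, since otherwise there
is no runtime bound to prove.

\begin{definition}[\ed-optimality]
Configuration $i$ is \ed-optimal if, for some $\tau$,
\[
R_\tau(i)\le(1+\eps)\opt\qquad\text{and}\qquad\Pr\big(R(i,J)>\tau\big)\le\delta .
\]
\end{definition}

Given $\eps\in(0,\frac13)$ and $\delta,\zeta\in(0,1)$, the task is to output such
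a configuration with probability at least $1-\zeta$. The theorem of
\citet{weisz2018} states that \LB does so in time
$\ordo\big(\opt\frac{n}{\eps^2\delta}\log\frac{n\log\opt}{\zeta}\big)$. Here
$\log\opt$ stands for the order of the number of phases, with time measured in
units of $\kappa_0$. We write it as $\log(3\opt/\kappa_0)$ to make the unit
explicit. Logarithms are natural unless a base is shown.

\section{Algorithm}
\label{sec:alg}

Phase $k=1,2,\dots$ of \LB uses a guess $\theta_k$ of $\opt$, a timeout $\tau_k$
and $b_k$ instances, where
\begin{equation}
\label{eq:param}
\theta_k=\frac{16}{7}\kappa_0\,2^{k-1},\qquad
\tau_k=\frac{4\theta_k}{3\delta},\qquad
b_k=\left\lceil\frac{44\,\ell_k}{\delta\eps^2}\right\rceil,\qquad
\ell_k=\log\frac{6nk(k+1)}{\zeta}.
\end{equation}
Each configuration gets a budget of $b_k\theta_k$ for these instances. The search
ends in the first phase in which some configuration does not use up its budget.
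Algorithms~\ref{alg:main} and~\ref{alg:est} restate Algorithms~1 and~2 of
\citet{weisz2018} in this notation.

\begin{algorithm}[ht]
\caption{\LB}\label{alg:main}
\begin{algorithmic}[1]
\State Let $J_1,J_2,\dots$ be independent draws from $\Gamma$, each sampled when first needed
\For{$k=1,2,\dots$}
  \For{$i\in\N$}
    \State $\bar Q_{i,k}\gets$ \RE$(i,k)$
  \EndFor
  \If{$\min_i\bar Q_{i,k}<\theta_k$}
    \State \Return a configuration $i$ minimizing $\bar Q_{i,k}$
  \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{\RE$(i,k)$}\label{alg:est}
\begin{algorithmic}[1]
\State $T\gets b_k\theta_k$
\For{$j=1,\dots,b_k$}
  \State $Q_j\gets R(i,J_j,\min\{T,\tau_k\})$ \Comment{one run of the solver}
  \State $T\gets T-Q_j$
  \If{$T=0$}
    \State \Return $\theta_k$
  \EndIf
\EndFor
\State \Return $(Q_1+\dots+Q_{b_k})/b_k$
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}
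\label{sec:analysis}

We first record what \RE computes and reduce \ed-optimality to one inequality.
We then define one good event per phase and show that it is likely. Correctness
and the runtime bound both follow directly from these events.

\subsection{Notation}

Let
\[
\bar R_{i,k}=\frac1{b_k}\sum_{j=1}^{b_k}R(i,J_j,\tau_k),\qquad
m_k=\min\{\theta_k,\opt\},\qquad
t_k=\Big(1+\frac\eps2\Big)m_k .
\]
The number $t_k$ is the threshold mentioned in the introduction. We regard
$\bar R_{i,k}$ and $\bar Q_{i,k}$ as functions of the sequence $J_1,J_2,\dots$, so
they are defined whether or not the algorithm reaches phase $k$.

\subsection{Deterministic guarantees}

\begin{lemma}
\label{lem:est}
\RE$(i,k)$ takes time at most $b_k\theta_k$ and returns
$\bar Q_{i,k}=\min\{\theta_k,\bar R_{i,k}\}$.
\end{lemma}
\begin{proof}
The subroutine performs the $\tau_k$-capped runs, whose total length is
$b_k\bar R_{i,k}$, one after another. If the elapsed time reaches $b_k\theta_k$,
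it breaks off and returns $\theta_k$. Otherwise it returns $\bar R_{i,k}$.
\end{proof}

The two terms in the minimum defining $m_k$ account for the two requirements of
\ed-optimality:

\begin{lemma}
\label{lem:markov}
If $R_{\tau_k}(i)\le(1+\eps)m_k$, then $i$ is \ed-optimal.
\end{lemma}
\begin{proof}
Since $m_k\le\opt$, we have $R_{\tau_k}(i)\le(1+\eps)\opt$. Since
$m_k\le\theta_k$ and $\eps<\frac13$, we also have
$\tau_k\Pr(R(i,J)>\tau_k)\le R_{\tau_k}(i)\le\frac43\theta_k=\delta\tau_k$.
\end{proof}

\subsection{Good events}

We use the standard multiplicative Chernoff bound
\citep{chernoff1952,hoeffding1963}, and include the usual proof.

\begin{lemma}
\label{lem:chernoff}
Let $\bar X$ be the average of $b$ independent copies of a random variable
$X\in[0,\tau]$. For $t,u>0$, let
$p=\exp\big(-\frac{b(t-u)^2}{2\tau\max\{t,u\}}\big)$.
If $\E X\le u<t$, then $\Pr(\bar X\ge t)\le p$.
If $\E X\ge u>t$, then $\Pr(\bar X\le t)\le p$.
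\end{lemma}
\begin{proof}
Put $z=t/u$. In both cases $(z-1)\E X\le t-u$, so convexity of $x\mapsto z^x$ on
$[0,1]$ gives $\E z^{X/\tau}\le1+(z-1)\E X/\tau\le e^{(t-u)/\tau}$. In both cases
the event in question is $z^{b\bar X/\tau}\ge z^{bt/\tau}$. By Markov's
inequality and independence, its probability is at most
\begin{equation}
\label{eq:chernoff}
\exp\Big(-\frac b\tau\Big(t\log\frac tu-t+u\Big)\Big).
\end{equation}
Finally,
$t\log\frac tu-t+u=\int_u^t\frac{t-s}{s}\,ds\ge\frac{(t-u)^2}{2\max\{t,u\}}$.
\end{proof}

Let $E_k$ be the event that both of the following hold:
\begin{itemize}
\item[(a)] $\bar Q_{i^*,k}<t_k$;
\item[(b)] $\bar R_{i,k}>t_k$ for every configuration $i$ with
$R_{\tau_k}(i)>(1+\eps)m_k$.
\end{itemize}

\begin{lemma}
\label{lem:good}
If $\theta_k\le3\opt$, then $\Pr(E_k^c)\le(n+1)e^{-\ell_k}$.
\end{lemma}
\begin{proof}
If $m_k=\theta_k$, then (a) always holds, by Lemma~\ref{lem:est}. Otherwise
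$R_{\tau_k}(i^*)\le\opt=m_k$, and (a) can fail only if $\bar R_{i^*,k}\ge t_k$.
To this event we apply Lemma~\ref{lem:chernoff} with $t=t_k$ and $u=m_k$. To each
of the at most $n$ configurations in (b) we apply it with $t=t_k$ and
$u=(1+\eps)m_k$. Every time, $|t-u|=\eps m_k/2$ and $\max\{t,u\}\le\frac43m_k$.
Moreover, $b_k/\tau_k\ge33\ell_k/(\eps^2\theta_k)$ by \eqref{eq:param}, and
$m_k\ge\theta_k/3$ by assumption. Thus, for each of these at most $n+1$ events,
\[
\log\frac1p\;\ge\;\frac{33\,\ell_k}{\eps^2\theta_k}\cdot
\frac{(\eps m_k/2)^2}{2\cdot\frac43m_k}
\;=\;\frac{99}{32}\cdot\frac{m_k}{\theta_k}\,\ell_k\;\ge\;\ell_k .
\]
A union bound completes the proof.
\end{proof}

\subsection{Correctness and runtime}

Let $K$ be the largest index with $\theta_K\le3\opt$. It exists because
$\theta_1<3\kappa_0\le3\opt$. Since $\theta_{k+1}=2\theta_k$ and
$\theta_k\ge2^k\kappa_0$, it satisfies $\theta_K>\frac32\opt$ and
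$K\le\log_2(3\opt/\kappa_0)$.

\begin{theorem}[\citealp{weisz2018}]
\label{thm:main}
With probability at least $1-\zeta$, Algorithm~\ref{alg:main} returns an
\ed-optimal configuration in time at most
\[
6nb_K\opt=\ordo\left(\opt\,\frac{n}{\eps^2\delta}\,
\log\frac{n\log(3\opt/\kappa_0)}{\zeta}\right).
\]
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:good}, the probability that one of $E_1,\dots,E_K$ fails is at
most $\sum_{k\ge1}\frac{(n+1)\zeta}{6nk(k+1)}\le\zeta/3$. Suppose that they all
hold.

By (a), $\bar Q_{i^*,K}<t_K\le\frac76\opt<\theta_K$, so the algorithm stops in
some phase $k\le K$. By Lemma~\ref{lem:est}, it has then spent at most
$nb_K(\theta_1+\dots+\theta_K)\le2nb_K\theta_K\le6nb_K\opt$ time.

Let $I$ be its output. Since $\bar Q_{I,k}<\theta_k$, Lemma~\ref{lem:est}, the
choice of $I$ and (a) give
\[
\bar R_{I,k}=\bar Q_{I,k}\le\bar Q_{i^*,k}<t_k .
\]
Hence $R_{\tau_k}(I)\le(1+\eps)m_k$ by (b), and $I$ is \ed-optimal by
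Lemma~\ref{lem:markov}.
\end{proof}

\section{Sharpening the Guarantee}
\label{sec:ext}

\subsection{A fixed sample size}

The sample size $b_k$ grows with $k$ only to pay for the union bound over phases.
If all phases use the same instances, then three phases determine the outcome.

\begin{corollary}
\label{cor:fixed}
Replace every $\ell_k$ in \eqref{eq:param} by $\ell_1=\log(12n/\zeta)$. Then, with
probability at least $1-\zeta$, Algorithm~\ref{alg:main} returns an \ed-optimal
configuration in time at most
$6nb_1\opt=\ordo\big(\opt\frac{n}{\eps^2\delta}\log\frac{2n}{\zeta}\big)$.
\end{corollary}
\begin{proof}
The proof of Lemma~\ref{lem:good} does not use the value of $\ell_k$. So, with
$h=\max\{1,K-2\}$, the events $E_h,\dots,E_K$ all hold with probability at least
$1-3(n+1)e^{-\ell_1}\ge1-\zeta/2$. On these events, the proof of
Theorem~\ref{thm:main} gives the time bound, and it gives correctness if the
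algorithm stops in a phase $k\ge h$.

Suppose that it returns $I$ in a phase $k<h$. Then $h=K-2$, so
$\theta_h\le\frac34\opt$ and $m_h=\theta_h$. Put
$c=\theta_h/\theta_k=\tau_h/\tau_k>1$. Both phases use the same instances, and
$\min\{r,c\tau_k\}\le c\min\{r,\tau_k\}$ for all $r\in[0,\infty]$. Therefore
$\bar R_{I,h}\le c\bar R_{I,k}<c\theta_k=m_h<t_h$. Part (b) of $E_h$ and
Lemma~\ref{lem:markov} show that $I$ is \ed-optimal.
\end{proof}

\subsection{Expected runtime}

We now return to the parameters in \eqref{eq:param}. In their Section~2,
\citet{weisz2018} describe their bound as one on the expected runtime, although
their theorem is a high-probability statement. The bound does hold in expectation.

\begin{corollary}
The expected runtime of Algorithm~\ref{alg:main} is at most $150\,nb_K\opt$.
\end{corollary}
\begin{proof}
Let $s\ge2$ and $k=K+s-1$, so that $\theta_k>3\cdot2^{s-2}\opt$. Phase $K+s$ is
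reached only if $\bar R_{i^*,k}\ge\theta_k$. By \eqref{eq:chernoff} with
$t=\theta_k$ and $u=\opt$, this has probability at most
$(e\,\opt/\theta_k)^{b_k\theta_k/\tau_k}\le4^{2-s}$, because
$b_k\theta_k/\tau_k\ge2$. The bound $4^{2-s}$ is trivial for $s=1$. Also,
$\ell_{K+s}\le\ell_K+s\log3\le(1+s)\ell_K$, so $b_{K+s}\le(1+s)b_K$. By
Lemma~\ref{lem:est}, the expected runtime is at most
\[
6nb_K\opt+\sum_{s\ge1}4^{2-s}\cdot n(1+s)b_K\cdot3\cdot2^s\,\opt=150\,nb_K\opt .
\qedhere
\]
\end{proof}

\subsection{A capped benchmark}

In their conclusions, \citet{weisz2018} remark that the output competes with the
best configuration under the final timeout. Our proof keeps this property. Write
$\opt_k=\min_iR_{\tau_k}(i)$, which is nondecreasing in $k$ and lies in
$[\kappa_0,\opt]$.

\begin{corollary}
With probability at least $1-\zeta$, the conclusion of Theorem~\ref{thm:main}
holds, and the output $I$ and the final phase $k$ satisfy
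$R_{\tau_k}(I)\le(1+\eps)\opt_k$.
\end{corollary}
\begin{proof}
In the definitions of $m_k$ and $E_k$ and in Lemma~\ref{lem:good}, replace $\opt$
by $\opt_k$, and $i^*$ by a configuration attaining $\opt_k$. The proofs of
Lemmas~\ref{lem:markov} and~\ref{lem:good} remain valid. Let $K'\le K$ be the first
index with $\theta_{K'}>\frac32\opt_{K'}$. Then $\theta_1\le3\opt_1$, and
$\theta_k=2\theta_{k-1}\le3\opt_{k-1}\le3\opt_k$ for $1<k\le K'$. The proof of
Theorem~\ref{thm:main} therefore applies with $K'$ and $\opt_{K'}$ in place of $K$
and $\opt$, and gives $R_{\tau_k}(I)\le(1+\eps)m_k\le(1+\eps)\opt_k$.
\end{proof}

\section{Conclusions and Future Work}
\label{sec:conc}

The guarantee for \LB follows from comparing empirical capped runtimes with the
threshold $(1+\eps/2)\min\{\theta_k,\opt\}$. The same comparison shows that the
sample need not grow from one phase to the next.

We have not treated the early-stopping variant that \citet{weisz2018} sketch after
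their main theorem. Its stopping rules depend on empirical variances, which our
argument does not track. It would be interesting to know whether the dependence
on the number of phases can be removed there as well.

\end{document}
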